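# Transferring Continual Combinatorial Selection from Few Items to Many

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Select-MDP, an agent picks $K$ of $N$ items at each of $H$ steps. Song et al. (2019) conjectured that a policy learned with few items can be reused with many. We study this question when $K/N$ is fixed, the items start i.i.d., and they interact only through a public random result whose law is Lipschitz in their mean feature. Rewards need not be concave, and no bound depends on the item space.

A policy that coordinates $n$ items through $B\ge1$ bits per step can be run on any larger number of items with unchanged weights. For a fixed Lipschitz constant and result alphabet, it loses $O(H^{5/2}\sqrt{B/n})$. For unrestricted policies, the optimal values converge at rate $N^{-1/2}$, with a constant exponential in $H$. This growth is nearly unavoidable: we build an environment with non-interacting dynamics whose optimal value falls from $1-o(1)$ to $o(1)$ at $N=2^{\Theta(H/\log H)}$. For exogenous results and monotone homogeneous terminal rewards, we prove that the construction loses as much value as possible, up to a constant in the exponent.

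## 1 Introduction

Suppose that you dispatch a fleet of delivery vans for a season of $H$ days. Each morning you inspect the condition (*information*: $x$) of every van (*item*: $i$), send out $K$ of the $N$ vans, and give each of them one of $C$ routes (*command*). The outcome of the day (*result*: $y$) depends on the average quality of the dispatch and on luck shared by the whole fleet, such as the weather. Each van then wears out or recovers on its own. You can afford to experiment in one small town, but you want a rule for the whole country. How large must the town be?

Song et al. [2019] call such problems Select-MDPs (S-MDPs) and solve them by Iterative Select Q-learning (ISQ). The number of weights in their Q-networks does not depend on $N$. They found that weights trained with 50 items worked well with 200, and conjectured that knowledge transfers from small environments to large ones. Their two theorems concern a fixed $N$ and do not address this conjecture.

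Transfer faces two obstacles. A greedy policy is discontinuous, so small sampling errors may grow at every step. Moreover, a good policy for a small system may exploit accidents of its particular items, which a large system averages away. We separate these obstacles for S-MDPs with a fixed ratio $K/N$, i.i.d. initial items, and interaction through a shared result (Section 2).

- **R1.** Unstable policies can be transferred at polynomial cost. We compute the pooled features of the network on a fixed *pilot* group of $n$ items and broadcast them to all items. The loss is small once $n$ exceeds the number of broadcast bits by a factor polynomial in $H$ (Theorem 1). The network need not be continuous.

- **R2.** The gain from exploiting accidents vanishes once $N$ is large compared with $(C+1)^H$, whatever the item space (Theorem 2).

- **R3.** That gain can persist until $N=2^{\Omega(H/\log H)}$, even when the items affect one another only through the quota and the final reward (Theorem 3). For a class of tasks containing this example, Theorem 4 gives a matching bound on the value that survives in the large system.

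Thus the narrow pooling channel of a weight shared network is a sufficient reason for transfer. Permutation symmetry alone is not, since the hard environment is symmetric as well.

### 1.1 Related Work

**Mean-Field Approximation.** Gu et al. [2021] and Mondal et al. [2022; 2023] approximate cooperative $N$-agent problems on finite state spaces with error $O(N^{-1/2})$, where the constant grows with the number of states. Motte and Pham [2023] allow common noise and compact state spaces. Their error is a power of the Wasserstein sampling error, which is of order $N^{-1/d}$ in dimension $d\ge3$. These works let transitions depend directly on the population, which we do not. For interaction through a shared result, Theorem 2 removes all dependence on the state space while keeping common noise, nonconcave rewards and a hard quota. We know of no earlier bound of this kind, nor of a superpolynomial lower bound in $H$ without interaction in the dynamics.

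**Subsampling and Size Generalization.** Anand et al. [2025] learn with $n$ agents and deploy with error $\tilde O(n^{-1/2})$. Their rewards are additive over agents, and there is no quota. Levin and Chandrasekaran [2026] and Tahmasebi and Weber [2026] study size generalization of learned functions on sets and graphs. In our setting the network also controls its own future inputs.

**Sources of the Techniques.** Theorem 1 uses the description-length argument of adaptive data analysis [Dwork et al., 2015]. Its repair step is in the spirit of the virtual trajectories of Hong et al. [2023]. Theorem 2 combines the quota price of Whittle [1988] with a Gaussian vector contraction argument (see Maurer [2016]). Theorem 3 turns the sum-check protocol [Lund et al., 1992], as used for streaming verification [Cormode et al., 2011], into an environment. Theorem 4 rests on a causal version of the pinning lemma of Montanari [2008] and Raghavendra and Tan [2012]. Standard probabilistic inequalities are taken from Boucheron et al. [2013].

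## 2 Preliminary

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c$ is an absolute constant that may change between lines.

### 2.1 Select-MDP with a Shared Result

An environment has a finite item space $\mathcal X$ of arbitrary size, a finite result set $\mathcal Y$ with $|\mathcal Y|\ge2$, and a rational selection ratio $\alpha\in(0,1]$. We only consider sizes $N$ for which $K=\alpha N$ is an integer. The initial informations $x_1^1,\dots,x_1^N$ are i.i.d. with law $\mu$. Step $t=1,\dots,H$ runs as follows.

1. The agent gives each item a *mark* $a_t^i\in\mathcal A=\{0,1,\dots,C\}$. Mark $0$ means unselected, and the other marks are the $C\ge1$ commands. Exactly $K$ marks are nonzero.
2. A result $y_t\sim R_t(\cdot\mid y_{<t},m_t)$ is drawn, where
$$m_t=\frac1N\sum_{i=1}^N\phi_t(x_t^i,a_t^i).$$
3. The items move independently: $x_{t+1}^i\sim P_t(\cdot\mid x_t^i,a_t^i,y_{\le t})$.

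The return is an arbitrary function $G(y_1,\dots,y_H)\in[0,1]$. This includes truncated and normalized discounted returns. The features $\phi_t$ may have any dimension. Our only regularity assumptions are
$$\|\phi_t\|\le1,\qquad \mathrm{TV}\big(R_t(\cdot\mid y_{<t},m),\,R_t(\cdot\mid y_{<t},m')\big)\le L\|m-m'\| \tag{1}$$
for $m,m'$ in the convex hull of the features.

A policy may use the entire history and may randomize. We write $J_N(\pi)$ for its expected return with $N$ items, and $V_N=\max_\pi J_N(\pi)$.

### 2.2 Mean-Field Value

We write $\lambda f$ for the mean of $f$ under a distribution $\lambda$. For a distribution $\nu$ on $\mathcal X$, let $\Lambda(\nu)$ be the set of distributions on $\mathcal X\times\mathcal A$ with first marginal $\nu$ and $\lambda(a\ne0)=\alpha$. For $h=y_{<t}$ and a further result $y$, let $P_{hy}$ be the item kernel of step $t$. Set $W_{H+1}(\nu,h)=G(h)$ and
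$$W_t(\nu,h)=\max_{\lambda\in\Lambda(\nu)}\ \sum_y R_t(y\mid h,\lambda\phi_t)\,W_{t+1}(\lambda P_{hy},hy). \tag{2}$$
The maxima exist by compactness and continuity. The mean-field value is $V_\infty=W_1(\mu,\emptyset)$.

## 3 Methods

### 3.1 Pooled Policies

A policy for $n$ items is a *$B$-bit policy* if it has the following form. Each item has an independent uniform random seed. At step $t$, a coordinator who sees everything broadcasts a message $z_t\in\{0,1\}^B$. The mark of item $i$ is then a fixed function of $i$, its own history and seed, $z_{\le t}$, and $y_{<t}$. On every history, the coordinator's message must produce exactly $\alpha n$ selections.

Every policy is an $\lceil n\log_2(C+1)\rceil$-bit policy, because the coordinator can announce all marks. Weight sharing can make $B$ much smaller.

**Blockwise ISQ.** In the Q-networks of Song et al., an item sees the others only through averages over the selected set and the unselected set. Consider such a network with $D$ layers and at most $M$ channels, whose averages and Q-values are stored with $b$ bits. Divide the $K$ selection phases into $T$ blocks. Within a block, use one parameter set and hold the averages at their initial values. Break ties by index.

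Each block then selects the items with the highest scores. An item can compute its own mark from the averages and from the score and index of the last item selected. Hence
$$B\le T\big(2DMb+b+\lceil\log_2n\rceil\big).$$
The magnitudes of the weights play no role. Unmodified ISQ has $T=K$, for which Theorem 1 below gives no information.

### 3.2 Pilot Transfer

Let $\pi$ be a $B$-bit policy for $n$ items, and let $N\ge n$. We define a policy $\pi^N$ for $N$ items.

**Pilot and Followers.** The first $n$ items form the *pilot*. They run $\pi$ among themselves, using the observed results. Each remaining item is a *follower*. It draws a uniform index in $\{1,\dots,n\}$ and a seed once, independently of the others. At each step it proposes the mark that $\pi$ prescribes for that index, given its own history and seed, the pilot's messages, and the results.

**Quota Repair.** The proposals may miss the quota. We keep a set of *spoiled* followers, initially empty, which make no proposals and are unselected by default.

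- If too many followers propose to be selected, we overrule the excess.
- If too few do, we first select spoiled followers, and then overrule as many others as necessary.

Overruled followers remain spoiled for the rest of the episode. Forced selections use command $1$, and all choices are made in order of position in the item list. Using spoiled followers first prevents the errors from multiplying.

## 4 Size Transfer: Pooled Policies and Optimal Policies

We state the guarantees here and prove them in the appendix.

**Theorem 1 (Transfer of Pooled Policies).** *In every environment of Section 2.1, every $B$-bit policy $\pi$ for $n$ items satisfies, for all $N\ge n$,*
$$|J_N(\pi^N)-J_n(\pi)|\le cLH^{5/2}\sqrt{\frac{B+\ln|\mathcal Y|}{n}}.$$

The transfer needs no model of the environment and no retraining. To compare the transferred policy with the optimum, we must also control policies that coordinate their items without restriction.

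**Theorem 2 (Dimension-Free Convergence).** *In every environment of Section 2.1,*
$$-\frac{cLH^2}{\sqrt N}\ \le\ V_N-V_\infty\ \le\ cL\sqrt{\frac{(C+1)^H\ln|\mathcal Y|}{N}}.$$
*The lower bound is achieved by a $\lceil\log_2(3N+3)\rceil$-bit policy.*

The rate $N^{-1/2}$ is optimal already for $H=1$: take a uniform sign as the feature and win with probability $|m_1|$. Combining the two theorems gives a positive form of the conjecture.

**Corollary 1.** *Let $B\ge\lceil\log_2(3n+3)\rceil$, and let $\pi$ be within $\eta$ of the best $B$-bit policy for $n$ items. Then for all $N\ge n$,*
$$V_N-J_N(\pi^N)\le\eta+cLH^{5/2}\sqrt{\frac{B+\ln|\mathcal Y|}{n}}+cL\sqrt{\frac{(C+1)^H\ln|\mathcal Y|}{N}}.$$

Indeed, Theorem 2 gives $J_n(\pi)\ge V_\infty-\eta-cLH^2/\sqrt n$. It remains to apply Theorem 1 and the upper bound on $V_N$. So a training size polynomial in $H$ serves all exponentially large deployments.

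## 5 Limits of Size Transfer

### 5.1 The Agreement Environment

Fix integers $d,\ell\ge1$, and let $\mathbb F$ be the field with $2^\ell$ elements, identified with $\{0,1\}^\ell$. The environment has $C=1$, $\alpha=1/2$, $\mathcal Y=\{0,1\}$ and $H=2d\ell+1$. All results before the last are fair coins.

Each item starts with a uniform *address* $p\in\{0,1\}^d$ and an independent uniform *value* $v\in\mathbb F$. It also has a buffer and a visible mask bit, which is redrawn uniformly at every step. There are $d$ rounds of $2\ell$ steps each. Round $k$ has three parts.

1. In each of the first $\ell$ steps, the item appends the XOR of its mark and its mask to its buffer. These bits spell a *slope* $u\in\mathbb F$.
2. In the next $\ell$ steps, marks are ignored, and the results spell a *challenge* $w_k\in\mathbb F$.
3. The item updates $v\leftarrow v+u(w_k-p_k)$ and clears its buffer.

At the last step, the feature of an item is the unit vector $e_v\in\mathbb R^{\mathbb F}$. The agent wins, with return $1$, with probability $\|m_H\|$. Thus $L=1$, and the goal is to make all values equal. Longer horizons are obtained by prepending idle steps.

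**Theorem 3 (Late Collapse).** *In the agreement environment, for every even $N$,*
$$1-\frac N{2^d}-\frac{d\ell}{2\sqrt N}\ \le\ V_N\ \le\ \sqrt{\frac{d+1}{2^\ell}+\frac{2^d}N}.$$

**Size of the Threshold.** For large $H$, take $\ell=\lceil2\log_2H\rceil$ and $d=\lfloor(H-1)/(2\ell)\rfloor=\Theta(H/\log H)$. Then
$$V_N=1-O(H^{-1/2})\ \text{ for } H^3\le N\le 2^d/H,\qquad V_N=O(H^{-1/2})\ \text{ for } N\ge H2^d. \tag{3}$$
Consider all environments with $C=L=1$, $\alpha=1/2$ and binary results. By (3) and Theorem 2, the size beyond which $|V_N-V_\infty|\le1/4$ always holds lies between $2^{\Omega(H/\log H)}$ and $2^{H+O(1)}$.

**Optimal Decisions Also Change.** Prepend a step in which each item has an independent uniform sign $\sigma$ and the feature $\sigma(2a-1)$. The result is "play" with probability $(1+m)/2$. Otherwise it is "settle", which fixes the return at $1/2$. Selecting by sign produces either result with probability $1-O(N^{-1/2})$.

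A policy that plays with probability $q$ earns at most $(1-q)/2+\min(q,V_N)$, with $V_N$ as in (3). So as $H\to\infty$, policies within $o(1)$ of the optimum almost always play in the first range of (3), and almost always settle in the second.

**Sharpness in the Number of Bits.** Given a large even $n$, take $d=\lceil2\log_2n\rceil$ and $\ell=\lceil2\log_2d\rceil$. Then $H=O(\log n\log\log n)$, $V_n\to1$ and $V_\infty\to0$. The optimal policy uses at most $n$ bits, and no method can preserve its return at large sizes. Theorem 1 transfers every policy with $B\le n/H^6$. Its dependence on $B$ is therefore optimal up to polylogarithmic factors.

### 5.2 The Value That Survives

Call an environment *homogeneous* if it satisfies three conditions.

- The laws of $y_1,\dots,y_{H-1}$ do not depend on the mean features.
- The feature $\phi_H$ has nonnegative coordinates.
- The return is $y_H\in\{0,1\}$, which equals $1$ with probability $\Phi(m_H)$. On the nonnegative orthant, $\Phi$ is coordinatewise nondecreasing, positively homogeneous of degree one, and $1$-Lipschitz.

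The agreement environment is homogeneous.

**Theorem 4 (Surviving Value).** *Consider a homogeneous environment, and let $\beta=\min(\alpha,1-\alpha)$. If $V_n\ge\rho>0$ and $n\ge(12/\rho)^4$, then*
$$V_\infty\ \ge\ \frac{\beta\rho}2\,\exp\!\Big(-\frac4\rho\Big(1+\frac{4H\ln(C+1)}{\ln n}\Big)\Big).$$

**Corollary 2.** *There is a constant $c_0>0$ with the following property. Let $H$ be large, and let $n$ be even with $H^2\le n\le2^{c_0H/\log_2H}$. Among homogeneous environments with $C=1$, $\alpha=1/2$ and $V_n\ge1/2$, the infimum of $V_\infty$ is*
$$\exp\big(-\Theta(H/\log n)\big).$$

The lower bound is Theorem 4. For the upper bound, apply Theorem 3 with $d=\lceil\log_2n\rceil+2$ and $\ell=\lfloor(H-1)/(2d)\rfloor$. This gives $V_n\ge1/2$. If $c_0$ is small, then $\ell\ge2\log_2H$, and so $V_\infty\le(H2^{-\ell})^{1/2}\le2^{-\ell/4}$.

## 6 Conclusion

For S-MDPs with a fixed selection ratio and a shared result, policies that pool few bits transfer from polynomially many items. Optimal values stabilize after exponentially many items, and nearly that many can be necessary. We have not closed the factor $\log H$ between the exponents of the two thresholds.

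Our results do not analyze training. They also do not cover direct pairwise interactions, or the regime of fixed $K$ and growing $N$. Both occur in the experiments of Song et al.

## Appendix A: Proofs of the Theorems

### A.1 Transfer of Pooled Policies: Theorem 1

**Sketch of Proof.** Once the messages and results are fixed, the items are independent. There are few possible transcripts, so the pilot is representative for all of them at once. The followers therefore nearly meet the quota, and few of them are spoiled.

**The Ideal Process.** We state the first lemma in a form that also serves Theorem 2. Consider a pilot, possibly empty, that ignores the followers and always selects an $\alpha$ fraction of its own items. Each follower proposes marks from its own history and randomness, the results, and the pilot's messages.

Let $m_t^\circ$ be a point in the convex hull of the features, determined by $y_{<t}$ and the pilot's history through its marks at step $t$. In the *ideal process*, every proposal is executed regardless of the quota, and $y_t$ is drawn from $R_t(\cdot\mid y_{<t},m_t^\circ)$. Let $J^\circ$ be its expected return. Put $\psi_t=(\phi_t,\mathbf 1[a\ne0])$, and let $\Psi_t$ be the average of $\psi_t$ over all $N$ items in the ideal process.

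**Lemma 1 (Repair).** *If $\mathbb E\|\Psi_t-(m_t^\circ,\alpha)\|\le\varepsilon$ for all $t$, then the repaired policy has expected return within $3LH^2\varepsilon$ of $J^\circ$.*

*Proof.* Run the repaired policy alongside the ideal process, with the same results and the same item randomness. Unspoiled items behave identically in the two runs.

At step $t$, let $S$ be the number of items already spoiled. Let $\tilde K$ be the number of ideal selections, and $K'$ the number of these among unspoiled items, including the pilot. Then $\tilde K-S\le K'\le\tilde K$.

- If $K'>K$, we newly spoil $K'-K\le\tilde K-K$ items.
- If $K'<K$, we newly spoil $(K-K'-S)_+\le(K-\tilde K)_+$ items.

The pilot meets its own share, so the repair is always possible among the followers. The expected spoiled fraction after step $t$ is thus at most $t\varepsilon$. Hence the repaired mean feature satisfies $\mathbb E\|m_t-m_t^\circ\|\le(1+2t)\varepsilon$.

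The true system differs from this repaired run only in drawing $y_t$ with $m_t$ in place of $m_t^\circ$. Couple the two step by step. By (1), they ever separate with probability at most $L\sum_t(1+2t)\varepsilon\le3LH^2\varepsilon$. ∎

*Proof of Theorem 1.* Let $m_t^\circ$ be the pilot's mean feature. Then $J^\circ=J_n(\pi)$, and $(m_t^\circ,\alpha)$ is the pilot's average of $\psi_t$.

Generate each item's initial information and transitions from its own independent random variables. Fix a transcript $\omega=(z_{\le H},y_{\le H})$, and run the $n$ item rules against $\omega$ without a coordinator. The resulting vectors $\psi_t^i(\omega)$ are independent over $i$ and have norm at most $\sqrt2$. Define
$$\bar\psi_t(\omega)=\frac1n\sum_i\mathbb E\psi_t^i(\omega),\qquad Z_t(\omega)=\Big\|\frac1n\sum_i\psi_t^i(\omega)-\bar\psi_t(\omega)\Big\|.$$
A second moment bound gives $\mathbb EZ_t(\omega)\le\sqrt{2/n}$. By the bounded differences inequality, $Z_t(\omega)-\mathbb EZ_t(\omega)$ is sub-Gaussian with variance proxy $2/n$. There are $(2^B|\mathcal Y|)^H$ transcripts, so
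$$\mathbb E\max_\omega Z_t(\omega)\le\sqrt{2/n}+2\sqrt{H(B+\ln|\mathcal Y|)/n}.$$
The actual pilot coincides with the run against the realized transcript $\omega^*$. The display therefore bounds $\mathbb E\|(m_t^\circ,\alpha)-\bar\psi_t(\omega^*)\|$.

In the ideal process, the followers' randomness is independent of the pilot and of $\omega^*$. Their indices are uniform, so given the pilot and $\omega^*$ their vectors $\psi_t$ are i.i.d. with mean $\bar\psi_t(\omega^*)$. Their fluctuation contributes at most $\sqrt{2(N-n)}/N\le\sqrt{2/n}$ to $\Psi_t$ in expected norm. Lemma 1 now applies with $\varepsilon=c\sqrt{H(B+\ln|\mathcal Y|)/n}$. ∎

### A.2 Dimension-Free Convergence: Theorem 2

**Sketch of Proof.** Although $W_t$ need not be concave, a minimax argument bounds its increments by a class of single-item value functions. The Gaussian complexity of this class grows by a factor of about $\sqrt{C+1}$ per step, whatever the size of $\mathcal X$.

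**Test Functions.** Let $s=H-t+1$ be the number of remaining steps, and let $h=y_{<t}$. Set $\mathcal F_{H+1,h}=\{0\}$, and define the compact classes
$$\mathcal Q_{t,h}=\operatorname{conv}\big\{\langle \xi,\phi_t\rangle+P_{hy}f:\ \|\xi\|\le L,\ y\in\mathcal Y,\ f\in\mathcal F_{t+1,hy}\big\},$$
$$\mathcal F_{t,h}=\Big\{x\mapsto\max_{a\in\mathcal A}\big(q(x,a)-\theta\mathbf 1[a\ne0]\big):\ q\in\mathcal Q_{t,h},\ |\theta|\le2Ls\Big\}.$$
The oscillation of a function is its maximum minus its minimum. An average or a pointwise maximum of functions has oscillation at most the largest of theirs. By induction, members of both classes have oscillation at most $2Ls$, and members of $\mathcal F_{t,h}$ have absolute value at most $3Ls^2$.

**Lemma 2.** *For all distributions $\nu,\nu'$ on $\mathcal X$,*
$$W_t(\nu,h)-W_t(\nu',h)\le\max_{f\in\mathcal F_{t,h}}(\nu-\nu')f.$$

*Proof.* We use backward induction, the case $t=H+1$ being trivial. Let $U(\lambda)$ be the objective in (2), and let $\lambda\in\Lambda(\nu)$ be optimal. For any $\lambda'\in\Lambda(\nu')$, first change the result law and then the continuation values. Using (1), $0\le W_{t+1}\le1$, and the induction hypothesis, we get
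$$U(\lambda)-U(\lambda')\le L\|(\lambda-\lambda')\phi_t\|+\max_y\max_{f\in\mathcal F_{t+1,hy}}(\lambda-\lambda')P_{hy}f=\max_{q\in\mathcal Q_{t,h}}(\lambda-\lambda')q.$$
Both $\Lambda(\nu')$ and $\mathcal Q_{t,h}$ are compact and convex. The minimax theorem gives
$$W_t(\nu,h)-W_t(\nu',h)\le\max_{q\in\mathcal Q_{t,h}}\Big(\lambda q-\max_{\lambda'\in\Lambda(\nu')}\lambda'q\Big).$$

Fix $q$, and let $\Delta(x)=\max_{a\ne0}q(x,a)-q(x,0)$. Choose a value $\theta$ of $\Delta$ with $\nu'(\Delta>\theta)\le\alpha\le\nu'(\Delta\ge\theta)$. Then $|\theta|\le2Ls$, so the pair $(q,\theta)$ defines some $f\in\mathcal F_{t,h}$.

Selecting the $\alpha$ fraction of $\nu'$ with the largest $\Delta$, each with its best command, yields $\lambda'\in\Lambda(\nu')$ with $\lambda'q=\nu'f+\alpha\theta$. The definition of $f$ also gives $\lambda q\le\nu f+\alpha\theta$. Subtracting proves the claim. ∎

For a function class $\mathcal F$ and independent standard Gaussians $\gamma_i$, define
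$$\kappa(\mathcal F)=\sup_{k\ge1}\ \sup_{x_1,\dots,x_k}\ \frac1{\sqrt k}\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^k\gamma_if(x_i).$$
Let $\kappa_s=\max_h\kappa(\mathcal F_{H-s+1,h})$.

**Lemma 3.** $\kappa_s\le cL\sqrt{\ln|\mathcal Y|}\,(C+1)^{s/2}$.

*Proof.* We track $\kappa$ through the operations that define $\mathcal F_{t,h}$.

(i) Convex hulls leave $\kappa$ unchanged, and $\kappa$ is subadditive under sums of classes. The class $\{\langle\xi,\phi_t\rangle\}$ has $\kappa\le L$, and the class $\{\theta\mathbf 1[a\ne0]\}$ has $\kappa\le2Ls$.

(ii) Applying a Markov kernel does not increase $\kappa$. To see this, draw a successor of each point and move the expectation outside the supremum.

(iii) For a class bounded by $3Ls^2$, the supremum is a $3Ls^2\sqrt k$-Lipschitz function of $\gamma$. By Gaussian concentration, a union of $|\mathcal Y|$ such classes has $\kappa$ at most the largest of theirs plus $3Ls^2\sqrt{2\ln|\mathcal Y|}$.

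(iv) Maximizing over marks multiplies $\kappa$ by at most $\sqrt{C+1}$. Indeed,
$$\sum_i\big(\max_aq(x_i,a)-\max_aq'(x_i,a)\big)^2\le\sum_{i,a}\big(q(x_i,a)-q'(x_i,a)\big)^2.$$
The Sudakov–Fernique inequality says that a centered Gaussian process with smaller mean square increments has a smaller expected supremum. Hence
$$\mathbb E\sup_q\sum_i\gamma_i\max_aq(x_i,a)\le\mathbb E\sup_q\sum_{i,a}\gamma_{i,a}q(x_i,a),$$
and the right side involves $(C+1)k$ points.

Together these give $\kappa_s\le\sqrt{C+1}\,\big(\kappa_{s-1}+cLs^2\sqrt{\ln|\mathcal Y|}\big)$ with $\kappa_0=0$. The lemma follows because $\sum_jj^22^{-(j-1)/2}$ converges. ∎

*Proof of Theorem 2.* For the upper bound, fix any policy. Let $\nu_t$ be the empirical distribution of the informations at step $t$, and $\lambda_t\in\Lambda(\nu_t)$ that of the (information, mark) pairs. Given the history through $y_t$, the next informations are independent, and $\nu_{t+1}$ has mean $\lambda_tP_{y_{\le t}}$.

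Symmetrization costs a factor $2$, and replacing signs by Gaussians costs a factor $\sqrt{\pi/2}$. So, conditionally on this history,
$$\mathbb E\max_{f\in\mathcal F_{t+1,y_{\le t}}}(\nu_{t+1}-\lambda_tP_{y_{\le t}})f\le\sqrt{2\pi/N}\ \kappa_{H-t}.$$
Since $m_t=\lambda_t\phi_t$, Lemma 2 and (2) imply
$$\mathbb EW_{t+1}(\nu_{t+1},y_{\le t})\le\mathbb EW_t(\nu_t,y_{<t})+\sqrt{2\pi/N}\ \kappa_{H-t}.$$
In the same way, $\mathbb EW_1(\nu_1,\emptyset)\le V_\infty+\sqrt{2\pi/N}\,\kappa_H$. Summing these inequalities and applying Lemma 3 proves the upper bound.

For the lower bound, follow the maximizers in (2) from $\mu$. This gives a distribution $\lambda_h$ for every result history $h$. Use an empty pilot, let each item propose $a\sim\lambda_h(\cdot\mid x)$, and put $m_t^\circ=\lambda_h\phi_t$. Then $J^\circ=V_\infty$.

Given $h$, the ideal items are i.i.d. with law $\lambda_h$, so Lemma 1 applies with $\varepsilon=\sqrt{2/N}$. To carry out the repair, the coordinator announces one of three cases and a cutoff in $\{0,\dots,N\}$. The cases are to overrule an excess, to select some spoiled items, or to select all spoiled items and some others. Each item knows from its own history and the messages whether it is spoiled. So $3N+3$ messages suffice. ∎

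### A.3 Late Collapse: Theorem 3

**Sketch of Proof.** With few items, one multilinear polynomial fits almost all (address, value) pairs, and sum-check steers those items to the same evaluation. With many items, each address carries conflicting values, and random challenges keep them apart.

*Proof of the lower bound.* Call an item *unique* if no other item has its address. The expected fraction of items that are not unique is at most $N2^{-d}$. Every function $\{0,1\}^d\to\mathbb F$ has a multilinear extension. So the agent can choose a multilinear polynomial $f$ with $f(p^i)=v^i$ for all unique items.

In round $k$, the agent aims to give an item with address $p$ the slope
$$u=f(w_{<k},1,p_{>k})-f(w_{<k},0,p_{>k}).$$
Since $f$ is affine in its $k$th variable, this slope turns the value $f(w_{<k},p_{\ge k})$ into $f(w_{\le k},p_{>k})$. A unique item that always receives its intended slope therefore ends with the value $f(w_1,\dots,w_d)$.

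At each of the $d\ell$ writing steps, the intended marks are independent fair bits, because the masks are fresh. Meeting the quota requires changing $|\mathrm{Bin}(N,1/2)-N/2|$ of them, which is at most $\sqrt N/2$ in expectation. The expected share of items ending at $f(w_1,\dots,w_d)$ is thus at least $1-N2^{-d}-d\ell/(2\sqrt N)$. Finally, $\|m_H\|$ is at least that share. ∎

*Proof of the upper bound.* Fix any policy and two distinct items, and condition on their addresses being equal. Their initial values agree with probability $2^{-\ell}$.

Suppose that their values $v\ne v'$ differ at the start of round $k$. Their slopes $u,u'$ are fixed before $w_k$ is drawn, and the equation
$$v-v'+(u-u')(w_k-p_k)=0$$
has at most one solution $w_k$. Hence their final values agree with probability at most $(d+1)2^{-\ell}$.

Let $S_p$ be the sum of the final features of the items with address $p$. Then $\sum_p\|S_p\|^2$ counts the ordered pairs of items with equal addresses and equal final values. By Cauchy–Schwarz,
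$$\mathbb E\|m_H\|^2\le\frac{2^d}{N^2}\,\mathbb E\sum_p\|S_p\|^2\le\frac{2^d}{N^2}\Big(N+\frac{N^2}{2^d}\cdot\frac{d+1}{2^\ell}\Big).$$
Jensen's inequality completes the proof. ∎

### A.4 Surviving Value: Theorem 4

**Sketch of Proof.** A follower watches $r$ items of the small system and acts as item $r+1$ would. The imitation is imperfect only because the marks of the watched items may reveal something about the past of a genuine item. We show that these information leaks telescope in $r$.

Take an optimal policy for $n$ items and apply it after a uniformly random relabeling. The item trajectories are then exchangeable given the results. Let $\tau_t^i$ be the history of item $i$ up to and including $x_t^i$. For $1\le r<n$, define the conditional mutual information, in nats,
$$I_t(r)=I\big(a_t^{\le r};\,\tau_t^{r+1}\ \big|\ \tau_t^{\le r},\,y_{<t}\big).$$

**Lemma 4 (Causal Pinning).** *For every $t$, $\ \sum_{r=1}^{n-1}I_t(r)/r\le\ln(C+1)$.*

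*Proof.* Write $\mathrm{Ent}$ for Shannon entropy, and let $e(r)=\frac1r\mathrm{Ent}(a_t^{\le r}\mid\tau_t^{\le r},y_{<t})$. Han's inequality states that the entropy of $r+1$ variables is at most $1/r$ times the sum of the entropies of their $r$-element subsets.

Apply it to $a_t^{\le r+1}$, conditionally on $(\tau_t^{\le r+1},y_{<t})$. By exchangeability the $r+1$ subset entropies are equal, so
$$\mathrm{Ent}(a_t^{\le r}\mid\tau_t^{\le r+1},y_{<t})\ge r\,e(r+1).$$
Thus $I_t(r)\le r\,(e(r)-e(r+1))$. The sum telescopes to at most $e(1)\le\ln(C+1)$. ∎

*Proof of Theorem 4.* Since $n\ge256$, the sum of $1/r$ over the integers $\sqrt n\le r\le n/2$ is at least $\frac14\ln n$. By Lemma 4, some $r$ in this range satisfies
$$\sum_tI_t(r)\le\delta:=\frac{4H\ln(C+1)}{\ln n}.$$

**The follower.** Let $F$ consist of $y_{<H}$ and the trajectories of the first $r$ items through their last marks. Let $\mathsf Q$ be the joint law of $F$ and the trajectory of item $r+1$.

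A follower is a fresh item that draws its mark at step $t$ from
$$\mathsf Q\big(a_t^{r+1}\mid\tau_t^{\le r+1},a_t^{\le r},y_{<t}\big),$$
with its own history in place of $\tau_t^{r+1}$. It uses mark $0$ when this is undefined. Let $\mathsf P$ be the joint law of $F$ and a follower's trajectory.

The variable $F$ has the same law under $\mathsf P$ and $\mathsf Q$. Factor both laws in chronological order, placing $a_t^{\le r}$ before $a_t^{r+1}$. The factors for initial informations, transitions, the exogenous results, and $a_t^{r+1}$ coincide. Therefore
$$\frac{d\mathsf Q}{d\mathsf P}=\prod_t\frac{\mathsf Q(a_t^{\le r}\mid\tau_t^{\le r+1},y_{<t})}{\mathsf Q(a_t^{\le r}\mid\tau_t^{\le r},y_{<t})},\qquad \mathrm{KL}(\mathsf Q\|\mathsf P)=\sum_tI_t(r)\le\delta.$$

The negative part of $\ln(d\mathsf Q/d\mathsf P)$ has $\mathsf Q$-mean at most $1$, so its positive part has mean at most $\delta+1$. Put $\Gamma=4(\delta+1)/\rho$ and $E=\{d\mathsf Q/d\mathsf P\le e^\Gamma\}$. Markov's inequality gives $\mathsf Q(E^c)\le\rho/4$.

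**The follower's mean feature.** Let $m^{\mathsf Q}$ and $m^{\mathsf P}$ be the conditional means, given $F$, of the extra item's final feature $\phi_H$ under the two laws. Let $\hat m$ be the average final feature of the first $r$ items, and $m_H$ that of all $n$.

By exchangeability, $\mathbb E\|\hat m-m_H\|\le r^{-1/2}$. Since $r\le n/2$, the average over the other $n-r$ items lies within $2\|\hat m-m_H\|$ of $\hat m$. Its conditional mean given $F$ is $m^{\mathsf Q}$. Hence
$$\mathbb E\|m^{\mathsf Q}-m_H\|\le3r^{-1/2}\le3n^{-1/4}\le\rho/4,$$
and so $\mathbb E\Phi(m^{\mathsf Q})\ge3\rho/4$.

The features are nonnegative, so $m^{\mathsf P}\ge e^{-\Gamma}\,\mathbb E_{\mathsf Q}[\phi_H\mathbf 1_E\mid F]$ in every coordinate. Monotonicity, homogeneity and the Lipschitz property of $\Phi$ give
$$\mathbb E\Phi(m^{\mathsf P})\ge e^{-\Gamma}\big(\mathbb E\Phi(m^{\mathsf Q})-\mathsf Q(E^c)\big)\ge e^{-\Gamma}\rho/2.$$

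**The large system.** With $N$ items, the agent simulates an $n$-item episode using the observed results. This is valid because the results before step $H$ are exogenous. It lets $\beta N$ real items act as followers and uses the others to meet the quota. The quota can always be met, since $\beta N\le\alpha N\le(1-\beta)N$.

Given $F$, the followers are i.i.d., so their contribution to the final mean feature tends to $\beta m^{\mathsf P}$. The other items contribute a nonnegative vector. Since $V_N\to V_\infty$ by Theorem 2, we conclude that $V_\infty\ge\beta\,e^{-\Gamma}\rho/2$. ∎
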